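# Differential Alignment: The Worst-Case Multiplexing Gain of Vector Computing over MIMO Channels with Transmitter CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** MIMO over-the-air computation usually assigns one aligned stream to each output of a vector function, so nodes with $N_t$ antennas deliver at most $N_t$ outputs per channel use. We show that this limit can be passed when all terminals know the channel. Suppose $K$ nodes compute $\sum_k A_ks_k$ at a receiver with $N_r\ge N_t$ antennas, where the function has rank $L$ and the largest rank of a block $A_k$ is $m$. In the degrees-of-freedom sense, one evaluation needs only
$$\frac{m}{N_t}+\frac{L-m}{N_r}$$
channel uses, for every $K$ and all matrices $A_k$. No code does better when $N_r$ blocks share an $m$-dimensional column space, and no code gains a factor of two for any matrices. These statements hold on almost every static channel. Under i.i.d. Rayleigh fading, with unlimited delay and vanishing error tolerance, they hold at every signal-to-noise ratio (SNR), up to an additive $O(\log(KN_r))$ in the logarithm of the SNR. For linear zero-forcing across fading slots, the same formula is asymptotically optimal for all matrices as the number of rank-$m$ blocks grows. For almost all static channels and matrices, linear zero-forcing instead falls back to $N_t$ outputs per use as $K$ grows. The construction encodes data as polynomials in the channel gains and obtains the prescribed matrix from the Leibniz rule.

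## I. Introduction

Over-the-air computation (OAC) uses the superposition of radio signals to evaluate a function of distributed data. Many useful functions have several outputs. In a neural network layer or a filter bank, a node may hold one number that contributes to hundreds of outputs with different weights.

A large receive array offers enough dimensions for many outputs. However, the linear combinations that it observes are chosen by the channel, and a single-antenna node can rescale its channel vector but cannot change its direction. This paper asks how many *prescribed* outputs such a system can compute per channel use.

### A. Literature Review

Computation over a multiple-access channel (MAC) was studied by Nazer and Gastpar [2]. Zhu and Huang [3] computed several sums at once by MIMO beamforming. Razavikia, da Silva and Fischione designed digital constellations for general scalar functions [4] and extended them to $L$ outputs in VecComp [1], with affine maps and convolutions as main examples. VecComp requires $L\le\min\{N_t,N_r\}$ and otherwise resorts to more slots or bands. This restriction is correct for sums of unrestricted vectors; see also Dong, Sun and Jafar [5]. In [1], however, the $L$ symbols of a node all depend on one scalar. That observation is our starting point. Unlike [1], we give the nodes channel state information (CSI).

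Alignment has been used to deliver sums to two receivers [5], [6]. General linear demands have recently been studied for the wireless downlink [7] and over finite fields [8].

The closest results concern compute-and-forward [9]. Niesen and Whiting [10] showed that $K$ single-antenna transmitters and $K$ receivers attain $K$ degrees of freedom on almost every static channel. Niesen, Nazer and Whiting [11] obtained a constant-gap version for Rayleigh fading. In both works the receivers recover *some* invertible function of the messages, which the application does not choose.

We borrow monomial signaling from [12], its static form from [10], [13], and slot matching from [11], [14]. In finite-field models, the matching in [14] produces a desired matrix by adding two channel matrices, at the price of half the slots. Our converse uses replicated receivers, an idea found in [15].

### B. Our Contributions

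- **A scheme for every linear function:** After one phase that carries the inputs, each further transmission yields $N_r$ arbitrary prescribed outputs, however many nodes there are.
- **Capacity under fading:** We determine the worst-case computation capacity of the Rayleigh MIMO MAC within a gap independent of the SNR, for $K\ge N_r+\lceil L/m\rceil-1$. The converse covers all nonlinear codes.
- **Static channels:** For the same range of $K$, we determine the worst-case multiplexing gain of almost every static channel.
- **Linear beamforming:** We find the many-node limit of linear zero-forcing, for all matrices under fading and for almost all matrices on static channels. In the static case, digital modulation is better by a factor that is unbounded as $L$ and $N_r$ grow.

### C. Document Organization

Section II gives the model and Section III states the theorems. Section IV presents the construction, Section V treats two special cases, and Section VI concludes. The longer proofs are in the Appendix.

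### D. Notation

We abbreviate $M=N_t$ and $N=N_r$, and assume $M\le N$. Logarithms are to base two, $[K]=\{1,\dots,K\}$, and $[X;Y]$ stacks $X$ above $Y$. Standard unit vectors are written $e_a$. An *integer polynomial* has coefficients in $\mathbb Z[\mathrm i]$. Its *height* is the largest absolute value of a real or imaginary part of a coefficient.

## II. System Model and Problem Formulation

### A. System Model

Node $k\in[K]$ holds a complex vector $s_k$ whose entries have real and imaginary parts in $[-1,1]$. The computation point (CP) wants
$$f(s)=\sum_{k=1}^K A_ks_k\in\mathbb C^L .$$
The matrix $A=[A_1,\dots,A_K]$ is known to all terminals and has rank $L$. Put $m=\max_k\operatorname{rank}A_k$. The affine maps of [1] have $m=1$, while a sum of unrestricted vectors has $m=L$.

In slot $t$, the CP receives
$$y(t)=\sum_{k=1}^K H_k(t)x_k(t)+z(t),$$
where $H_k(t)\in\mathbb C^{N\times M}$ and the noise is i.i.d. $\mathcal{CN}(0,I_N)$. Write $H(t)=[H_1(t),\dots,H_K(t)]$. We consider two models.

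- **Fading:** The entries of $H(t)$ are i.i.d. $\mathcal{CN}(0,1)$ over antennas, nodes and time. All terminals learn $H(t)$ at the start of slot $t$.
- **Static:** $H(t)=H$ is fixed and known to all terminals.

### B. Problem Formulation

An $(n,T,P,\epsilon,\delta)$ *code* evaluates $n$ instances of $f$ in $T$ slots. Each node's signal is an arbitrary measurable function of its own inputs and its CSI, and it always satisfies $\sum_t\|x_k(t)\|^2\le TP$. For every choice of inputs, the CP must estimate all $nL$ outputs within $\epsilon$, with probability at least $1-\delta$. The *rate* is
$$R=\frac nT\log\frac1{\epsilon^2}.$$

Under fading, the *computation capacity* $C(P)$ is the supremum of $\limsup R$ over sequences of codes with power $P$ and $\epsilon,\delta\to0$. On a static channel, the *multiplexing gain* $d$ is the supremum of $\limsup LR/\log P$ over sequences with $P\to\infty$ and $\epsilon,\delta\to0$. Thus $d$ counts outputs per slot at squared error of order $1/P$.

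A *linear zero-forcing scheme* consists of complex matrices $U,V_1,\dots,V_K$ with
$$U\mathbf H_kV_k=I_n\otimes A_k\quad(k\in[K]),\qquad \mathbf H_k=\operatorname{diag}(H_k(1),\dots,H_k(T)).\tag{1}$$
Let $d_{\rm lin}$ be the supremum of $Ln/T$ over such schemes, of any block length, for the given channel realization. Using one aligned stream per output gives $Ln/T=M$.

## III. How Many Functions Can the Channel Compute?

Define
$$\frac1\rho=\frac mM+\frac{L-m}{N},\qquad \Gamma=\log(NK^3M^4)+17 .$$
We say that $A$ has a *repeated block* if $N$ of the matrices $A_k$ have the same column space and this space has dimension $m$.

### A. Arbitrary Codes

**Theorem 1.** *In the fading model, for every $A$ and every $P>0$,*
$$\rho\,\big(\log(1+P)-\Gamma\big)\le C(P)\le \min\Big\{\frac Mm,\frac NL\Big\}\big(\log(1+P)+\Gamma\big).$$
*If $A$ has a repeated block, then*
$$\big|\,C(P)/\rho-\log(1+P)\,\big|\le\Gamma .$$

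**Theorem 2.** *For almost every static $H$, simultaneously for all $A$,*
$$L\rho\le d\le\min\{LM/m,\,N\}.$$
*If $A$ has a repeated block, then*
$$d=L\rho=\frac{LN_tN_r}{mN_r+(L-m)N_t}.$$

*Proof.* Both theorems are proved in Appendix C. ∎

**Remark 1.** Since $\min\{M/m,N/L\}<2\rho$, the pre-log factors differ by less than a factor of two for every $A$. Matrices with a repeated block exist whenever $K\ge N+\lceil L/m\rceil-1$. In that range, $L\rho$ is exactly the gain that can be guaranteed for all functions with parameters $(L,m)$. Some hypothesis is needed for equality: if $A=I_K$ and $M=m=1$, decoding all inputs attains the upper bound.

**Remark 2.** For $m=L$ the gain is $N_t$, the familiar limit for vector sums. For scalar inputs and single-antenna nodes it is $LN_r/(L+N_r-1)$. With $L=N_r=64$, this is more than 32 outputs per slot for any $K$, whereas aligned streams give one.

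### B. Linear Beamforming

For linear schemes in large networks, the converse needs no repeated block.

**Theorem 3.**

*(a) In the fading model, for every $A$, almost surely $d_{\rm lin}\ge L\rho$. If $\tau\ge1$ is an integer and at least $N(\tau+1)^{2Lm}$ blocks have rank $m$, then almost surely*
$$\frac{L}{d_{\rm lin}}\ge\frac1\rho-\frac mN\Big((\tau+1)^{Lm/\tau}-1\Big).$$
*Hence $d_{\rm lin}\to L\rho$, uniformly in $A$, as the number of rank-$m$ blocks grows with $L,m,M,N$ fixed.*

*(b) In the static model, suppose $\sigma=\lfloor K^{1/(NM+Lm)}\rfloor>L$. For almost every $(H,A)$ with $A_k\in\mathbb C^{L\times m}$,*
$$M\le d_{\rm lin}\le\frac{M}{1-L/\sigma}.$$

*Proof.* See Appendix D. ∎

In a large static network, linear zero-forcing therefore gets almost no multiplexing gain from the extra receive antennas. The digital scheme of Theorem 2 attains $L\rho$, which tends to $N_r$ as $L$ grows with $m$ fixed.

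## IV. Differential Alignment for Multiple Function Computation

### A. Function Computation in the Exact Setup

Let $G_1,\dots,G_K$ be $N\times M$ matrices whose $v=KMN$ entries are distinct indeterminates. Let $\mathcal P_D$ be the space of complex polynomials of degree less than $D$ in each indeterminate, so $\dim\mathcal P_D=D^v$. In one use of the *polynomial channel*, node $k$ chooses $u_k\in\mathcal P_D^M$ and the CP obtains
$$\sum_kG_ku_k\in\mathcal P_{D+1}^N .$$
Because the CP obtains a polynomial, it can differentiate what it has received.

As an example, take $M=m=1$, $N=2$ and $L=3$. Normalize the channel of node $k$ to $(1,\xi_k)^{\mathsf T}$, and let its weights be $(1,a_k,b_k)^{\mathsf T}$. Define
$$\partial=\sum_k(a_k\xi_k-b_k)\frac{\partial}{\partial\xi_k}.$$
Node $k$ first sends its data polynomial $u_k$, and the CP receives $y=\big(\sum_k u_k,\ \sum_k\xi_ku_k\big)$. Node $k$ then sends $\partial u_k+a_ku_k$, and the CP receives $y'$. By the Leibniz rule,
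$$y'-\partial y=\Big(\sum_ka_ku_k,\ \sum_kb_ku_k\Big).$$
Two uses have delivered three prescribed outputs, for any $K$. The general case follows the same pattern.

**Proposition 1.** *Let $J=Nm+M(L-m)=MN/\rho$. For every $A$ and every $D>3$, there are linear encoders and a linear decoder that compute $n=MN(D-3)^v$ instances of $f$ exactly from $J$ uses of the polynomial channel.*

*Proof.* Choose an invertible $L\times L$ matrix $S$ whose first $m$ rows, denoted $S_1$, act injectively on the column space of every $A_k$. A generic $S$ has this property. Then $SA_k=[I_m;A_k']S_1A_k$ for some $A_k'$. Node $k$ can replace $s_k$ by $S_1A_ks_k$, and the CP can undo $S$. We may therefore assume $A_k=[I_m;A_k']$.

Use the inputs as coefficients of polynomials in $\mathcal P_{D-3}$, with $MN$ instances per monomial. Node $k$ then holds $MNm$ polynomials. Arrange them, in the same order at every node, into vectors $u_{kj}\in\mathcal P_{D-3}^M$, $j\in[Nm]$. The CP needs the sums $\sum_ku_{kj}$ and $MN(L-m)$ further polynomials. Group the latter into $M(L-m)$ vectors, each of the form
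$$\sum_{k,j}F_{kj}u_{kj},\qquad F_{kj}=[F'_{kj};F''_{kj}]\in\mathbb C^{N\times M},\tag{2}$$
where $F'_{kj}$ is $M\times M$.

Write $G_k=[\Theta_k;\Psi_k]$ with $\Theta_k$ square, and put
$$\Delta=\prod_k\det\Theta_k,\qquad \Xi_k=\Psi_k\Theta_k^{-1},\qquad \bar G_k=[I_M;\Xi_k].$$
We say that node $k$ *conveys* $w_k$ if it sends $\Delta^2\Theta_k^{-1}w_k$. After division by $\Delta^2$, the CP then has $\sum_k\bar G_kw_k$.

*First phase.* In use $j\in[Nm]$, node $k$ conveys $u_{kj}$. The CP obtains $y_j=\sum_k\bar G_ku_{kj}$, whose first $M$ entries are $\sum_ku_{kj}$.

*Second phase.* We spend one use on each vector (2). For each $j$, define a derivation $\partial_j$ of the field of rational functions by its values on the indeterminates:
$$\partial_j\Theta_k=0,\qquad \partial_j\Psi_k=(\Xi_kF'_{kj}-F''_{kj})\Theta_k\qquad(k\in[K]).$$
These values can be prescribed for all $k$ at once, because different nodes have different indeterminates. Then $\partial_j\Xi_k=\Xi_kF'_{kj}-F''_{kj}$, and hence
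$$\bar G_kF'_{kj}-\partial_j\bar G_k=F_{kj}.\tag{3}$$
Node $k$ conveys $w_k=\sum_j(\partial_ju_{kj}+F'_{kj}u_{kj})$, which depends only on its own data and on $A$. By the Leibniz rule and (3), the CP can form
$$\sum_k\bar G_kw_k-\sum_j\partial_jy_j=\sum_{k,j}\big(\bar G_kF'_{kj}-\partial_j\bar G_k\big)u_{kj}=\sum_{k,j}F_{kj}u_{kj}.$$

It remains to check degrees. The entries of $\Delta\Theta_k^{-1}$ are polynomials of degree at most one in each indeterminate. The coefficients of $\Delta\partial_j$ are polynomials of degree at most two in each. So every transmitted vector $(\Delta\Theta_k^{-1})(\Delta w_k)$ lies in $\mathcal P_D^M$. ∎

### B. Function Computation over the Noisy Channel

The next two lemmas realize the polynomial channel on the physical one. In both, $D$ is fixed, $q=D+1$, and the inputs are integer polynomials of height at most $B$. The CP must recover the output exactly, with an error probability that tends to zero as $B\to\infty$, uniformly over the inputs.

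**Lemma 1.** *In the fading model, suppose $R_0=\log\frac{P}{NK^3M^4}-16>0$. One use of the polynomial channel can be realized with power $P$ in $\lceil 2q^v\log(2B+1)/R_0\rceil$ slots.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *For almost every static $H$ and all $D$, one use of the polynomial channel can be realized in one slot with power $O(B^{2q^v+2})$.*

*Proof.* See Appendix B. ∎

**Remark 3.** Lemma 2 is a complex version of the modulation in [10], [13]. Lemma 1 refines the construction of [11]. In its proof each receive antenna decodes separately. For $M=1$ and $N=K$, the output polynomials determine the inputs. Letting $D\to\infty$ therefore also reduces the loss $7K^3$ in the lower bound of [11, Theorem 1] to $K(4\log K+16)$, for i.i.d. fading.

## V. Application Context: Distributed Inference

### A. Special Case I: Affine Maps and Convolutions

Let each node hold a scalar, and let $f(s)=As+b$ with $\operatorname{rank}A=L$. This includes the Hankel matrices used for convolution in [1]. The CP adds $b$ itself, and $m=1$. The gain
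$$\frac{LN_tN_r}{N_r+(L-1)N_t}$$
is therefore achievable for all weights.

Suppose the weights lie in $\{0,\dots,Q-1\}$. By the pigeonhole principle, $A$ has a repeated block once it has $NQ^L$ nonzero columns. If each column has at most $w$ nonzero entries, $N(LQ)^w$ nonzero columns suffice. For *every* such matrix, Theorems 1 and 2 give the exact multiplexing gain and the capacity within $\rho\Gamma$ bits.

### B. Special Case II: Nonlinear Functions with Integer Constellations

Let $s_k\in\{0,\dots,Q-1\}$. Suppose that, as in [1], the desired function is a table applied to $r=\sum_k\mathscr E_k(s_k)$. Assume that the maps $\mathscr E_k$ take values in $\mathbb Z^L$ and that each entry of $r$ lies in $\{0,\dots,W-1\}$, with $W\ge2$.

Let $A_k$ have the columns $\mathscr E_k(a)-\mathscr E_k(0)$ for $1\le a<Q$. After deleting dependent outputs we may assume $\operatorname{rank}A=L$. Note that $m\le Q-1$, however large $L$ is.

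**Corollary 1.** *In the fading model, such a function can be evaluated exactly, with vanishing block error probability, at any rate below $\rho(\log(1+P)-\Gamma)/\log W$ evaluations per slot.*

*Proof.* Put $\chi(0)=0$ and $\chi(a)=e_a\in\mathbb R^{Q-1}$. Node $k$ packs $j$ instances into the real vector $\sum_{t=1}^jW^{-t}\chi(s_k^{(t)})$, and $j$ more into the imaginary part. After adding a known constant, the CP has an estimate of $\sum_tW^{-t}r^{(t)}$. If $\epsilon<W^{-j}/2$, rounding reveals every $r^{(t)}$. We may take $j=\log(1/\epsilon)/\log W-O(1)$, so Theorem 1 gives the claim. ∎

## VI. Conclusion

With CSI at all terminals and enough nodes, the worst-case cost of a linear vector function is $m/N_t+(L-m)/N_r$ channel uses. The transmit array has to carry only the local input dimension, and the remaining outputs are delivered at the full dimension of the receive array.

These are information-theoretic limits. The constructions use a number of monomials exponential in $KN_tN_r$, which means very long delay under fading and very high SNR on a static channel. They do not apply to CSI-unaware nodes, although the converses do. For nonlinear codes and matrices without a repeated block, our results determine the multiplexing gain only within a factor of two.

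## Appendix

### A. Proof of Lemma 1

Treat the $K'=KM$ transmit antennas as separate users with power $P'=P/M$. Write the gain from user $j$ to receive antenna $a$ as $g_{aj}e^{\mathrm i\theta_{aj}}$, and index the $v$ indeterminates by the pairs $(a,j)$. Decompose
$$\theta=\theta^0+2\pi\omega/q,\qquad \theta^0\in[0,2\pi/q)^v,\quad \omega\in\{0,\dots,D\}^v.$$
Then $\omega$ is uniform and independent of the *state* $((g_{aj}),\theta^0)$. A *bundle* is a set of $q^v$ slots with the same state and all values of $\omega$. Steps 1–3 assume exact bundles, and Step 4 removes this assumption.

*Step 1: Phases act as shifts.* Suppose user $j$ holds numbers $x_j(\alpha)$, $\alpha\in\mathbb Z^v$, that vanish outside $\{0,\dots,D-1\}^v$. In each slot of a bundle it sends
$$q^{-v/2}\sum_\alpha x_j(\alpha)e^{\mathrm i\langle\alpha,\theta\rangle}.$$
As functions of $\omega$, the vectors $q^{-v/2}e^{\mathrm i\langle\alpha,\theta\rangle}$ with $\alpha\in\{0,\dots,D\}^v$ are orthonormal. The energy used is therefore $\sum_\alpha|x_j(\alpha)|^2$, and a unitary transform gives the CP
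$$y_a(\alpha)=\sum_jg_{aj}\,x_j(\alpha-e_{aj})+z_a(\alpha),\tag{4}$$
with i.i.d. $\mathcal{CN}(0,1)$ noise.

*Step 2: Removing the magnitudes.* Let
$$g=\min_{a,j}g_{aj},\qquad \varphi=\log(P'g^2/K'^2)-15.$$
We use only states with $\varphi>0$. By Bertrand's postulate there is a prime $p$ with $g\sqrt{P'/8}\le p\le g\sqrt{P'/2}$, and $\varphi>0$ gives $p>64K'$. Put
$$w(\alpha)=\prod_{a,j}g_{aj}^{\alpha_{aj}},\qquad\lambda(\alpha)=\lceil\log w(\alpha)\rceil .$$
To send a symbol $c_j(\alpha)\in\mathbb Z[\mathrm i]/p\mathbb Z[\mathrm i]$, let $t_j(\alpha)$ be the representative of $2^{\lambda(\alpha)}c_j(\alpha)$ with real and imaginary parts in $(-p/2,p/2)$. Negative powers of two are taken modulo $p$. Set
$$x_j(\alpha)=\frac2g\,w(\alpha)2^{-\lambda(\alpha)}\,t_j(\alpha).$$
Since $w(\alpha)2^{-\lambda(\alpha)}\in(1/2,1]$, we have $|x_j(\alpha)|^2\le2p^2/g^2\le P'$.

Because $g_{aj}w(\alpha-e_{aj})=w(\alpha)$, equation (4) becomes
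$$y_a(\alpha)=\frac{2w(\alpha)}g\sum_j2^{-\lambda(\alpha-e_{aj})}\,t_j(\alpha-e_{aj})+z_a(\alpha).$$
The coefficient of each $t_j$ exceeds $g_{aj}/g\ge1$, and the ratios of these coefficients are powers of two. Divide by the smallest coefficient. This does not increase the noise, and the noiseless part becomes a Gaussian integer congruent modulo $p$ to
$$2^{\lambda^*}\sum_jc_j(\alpha-e_{aj}),\qquad\lambda^*=\max_j\lambda(\alpha-e_{aj}).\tag{5}$$

*Step 3: Removing the noise.* Take $\ell$ bundles with the same state, and treat real and imaginary parts separately. For use in Step 4, allow an extra perturbation of modulus at most $1/4$ in each observation. The CP rounds each observation to an integer. Since
$$\mathbb E|\operatorname{Re}z|+\tfrac14+\tfrac12=\pi^{-1/2}+\tfrac34<\tfrac32,$$
each resulting integer error vector has $\ell_1$ norm at most $3\ell/2$, with probability tending to one uniformly over the inputs.

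At most $2^\ell\binom{4\ell}{\ell}\le2^{5\ell}$ integer vectors have $\ell_1$ norm at most $3\ell$. Consider a random parity-check matrix over $\mathbb F_p$ with $\lfloor5\ell/\log p\rfloor+1$ rows. By the union bound, some such matrix annihilates none of those vectors that are nonzero modulo $p$. Its kernel is a linear code of dimension at least $\ell(1-5/\log p)-1$ that corrects all the errors above.

All users employ the same generator matrix for every $\alpha$. Across the $\ell$ bundles, (5) is then a codeword, so the CP recovers the sum of the messages modulo $p$. Restrict message entries to digits in $\{0,\dots,b-1\}$, where $b=\lfloor p/K'\rfloor$. Their sums are less than $p$ and are thus recovered as integers. As $b\ge p/(2K')$, the number of bits carried by each complex coefficient is at least
$$2\ell\Big(1-\frac5{\log p}\Big)\log b-O(1)\ \ge\ \ell(2\log b-10)-O(1)\ \ge\ \ell\varphi-O(1).$$

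*Step 4: Forming bundles causally.* The variable $g^2$ is exponential with mean $1/(NK')$. Hence $\mathbb E\log g^2=-\log(NK')-\gamma$, where $\gamma=0.832\ldots$ is Euler's constant times $\log e$. It follows that $\mathbb E\varphi>R_0$.

Choose a compact set of states on which $\varphi>0$ and over which the integral of $\varphi$ exceeds $R_0$. Partition it into finitely many cells, with probabilities $\pi_c$, and fix a representative state in each. The terminals act as if the state were the representative. All transmitted amplitudes are at most $q^{v/2}\sqrt{P'}$. For a fine enough partition, the mismatch therefore changes each observation (4) by at most $1/4$, and $\sum_c\pi_c\varphi_c>R_0$.

Choose $\eta>0$ with $(1-\eta)\sum_c\pi_c\varphi_c>R_0$. Assign the $i$th occurrence of a pair $(c,\omega)$ to bundle $i$ of cell $c$, for $i\le\ell_c=\lfloor(1-\eta)\pi_cT/q^v\rfloor$. Users are silent in all other slots. This rule is causal, and each user spends energy at most $TP'$. By the law of large numbers, all planned bundles are completed with probability tending to one.

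For large $T$, each real coefficient can thus carry at least $TR_0/(2q^v)\ge\log(2B+1)$ bits. Add $B$ to the real and imaginary parts of every input coefficient, and expand them in the common mixed radix formed by the available digits. The CP recombines the digit sums and subtracts the known offsets. The results are the coefficients of $\sum_kG_ku_k$. ∎

### B. Proof of Lemma 2

We use the following consequence of Kleinbock's theorem [16, Theorem 1.1]. Let $f_1,\dots,f_r$ be holomorphic on $\mathbb C^v$, with $1,f_1,\dots,f_r$ linearly independent over $\mathbb R$. Then, for almost every $z$ and every $\nu>(r-1)/2$, the inequality
$$\Big|c_0+\sum_{j=1}^rc_jf_j(z)\Big|\le\Big(\max_{j\ge1}|c_j|\Big)^{-\nu}$$
has only finitely many integer solutions with $(c_1,\dots,c_r)\ne0$.

Apply this to the $q^v$ monomials of $\mathcal P_{D+1}$ and their multiples by $\mathrm i$, so that $r=2q^v-1$, and take $\nu=q^v-1/2$. Almost every $H$ is also a zero of no nonzero integer polynomial. Hence, for almost every $H$ and all $D$, there is $c>0$ such that
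$$|u(H)|\ge c\cdot\operatorname{height}(u)^{-q^v+1/2}$$
for every nonzero integer polynomial $u\in\mathcal P_{D+1}$.

Node $k$ sends $B^{q^v}u_k(H)$, which has power $O(B^{2q^v+2})$. The output polynomials have height at most $KMB$. Distinct outputs therefore give noiseless observations at distance $\Omega(B^{1/2})$, and nearest-neighbor decoding has vanishing error probability. ∎

### C. Proof of Theorems 1 and 2

*Achievability.* Fix $D$. The coefficients transmitted in Proposition 1 are bounded, because the inputs are bounded. Scale them by a factor proportional to $B$ and round, obtaining integer polynomials of height at most $B$. The decoder is a fixed linear map, so exact reception of the integer outputs gives $\epsilon=O(1/B)$.

Under fading, assume $\log(1+P)>\Gamma$, since otherwise the lower bound is trivial. Then $P\ge1$, so $R_0\ge\log(1+P)-\Gamma>0$. Apply Lemma 1 to each of the $J$ uses. As $B\to\infty$, the rate tends to $\rho R_0(D-3)^v/q^v$. On a static channel, Lemma 2 gives $R/\log P\to\rho(D-3)^v/(q^v+1)$. Letting $D\to\infty$ proves both lower bounds.

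*Converse, Step 1: Information needed.* Let all inputs be independent and uniform, and put $\Lambda=n\log(1/\epsilon^2)$. All entropies and mutual informations are conditioned on the entire channel sequence. For $\mathcal S\subseteq[K]$, define
$$I(\mathcal S)=I\Big(s_{\mathcal S};\sum_{k\in\mathcal S}\mathbf H_kx_k+z\Big)=h\Big(\sum_{k\in\mathcal S}\mathbf H_kx_k+z\Big)-h(z).$$
This is nondecreasing in $\mathcal S$, because adding an independent signal cannot reduce entropy.

Suppose an observation determines $n$ instances of a fixed linear map of rank $r$ within $O(\epsilon)$, with probability at least $1-\delta$. Any $r$ independent outputs of the map have a bounded joint density. Under the product of the marginal distributions, the success probability is therefore at most $(c\epsilon^2)^{rn}$ for a constant $c$. By data processing for relative entropy, the mutual information is at least
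$$(1-\delta)rn\log\frac1{c\epsilon^2}-1=(1-o(1))\,r\Lambda .$$

We use this three times. First, $y$ determines $f$. Second, from $\mathbf H_kx_k+z$ one can simulate the other nodes, run the decoder and estimate $A_ks_k$. Thus
$$I([K])\ge(1-o(1))L\Lambda,\qquad I(\{k\})\ge(1-o(1))\operatorname{rank}(A_k)\,\Lambda.\tag{6}$$
Third, suppose the nodes in $\mathcal S$ share an $m$-dimensional column space. Modulo that space, $f$ has rank $L-m$ and depends only on the other nodes. Hence
$$I([K])-I(\mathcal S)=I(s_{\mathcal S^c};y)\ge(1-o(1))(L-m)\Lambda.\tag{7}$$

*Step 2: Information available.* Let $P_k(t)$ be the mean of $\|x_k(t)\|^2$ given the channel sequence. The Gaussian maximum-entropy bound and Jensen's inequality give
$$\begin{aligned}I([K])&\le N\sum_t\mathbb E\log\Big(1+\frac1N\sum_kP_k(t)\|H_k(t)\|_{\rm F}^2\Big)\\&\le N\sum_t\mathbb E\Big[\log\Big(1+\sum_kP_k(t)\Big)+\log\Big(1+\frac{\|H(t)\|_{\rm F}^2}N\Big)\Big]\\&\le NT\big[\log(1+P)+\log(2K^2M)\big].\end{aligned}\tag{8}$$
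Since $H_k(t)$ has rank at most $M$, the same argument gives $I(\{k\})\le MT[\log(1+P)+\log(1+N)]$. Together with (6), these prove the general upper bound in Theorem 1.

*Step 3: Replicating the receiver.* Suppose $\mathcal S=[N]$ is a repeated block. We show that
$$\sum_{k\in\mathcal S}I(\{k\})\le M\,I(\mathcal S)+TMN\log(6N).\tag{9}$$

Partition $[MN]$ in two ways: into consecutive intervals $\mathcal U_1,\dots,\mathcal U_N$ of length $M$, and into consecutive intervals $\mathcal R_1,\dots,\mathcal R_M$ of length $N$. Put $c_{ik}=1$ if $\mathcal R_i$ meets $\mathcal U_k$, and $c_{ik}=0$ otherwise. Each $k$ has at most two nonzero $c_{ik}$. In each slot, define
$$\mathsf G=(c_{ik}H_k)_{i\in[M],\,k\in[N]},\qquad\mathsf D=\operatorname{diag}(H_1,\dots,H_N).$$
The matrix $\mathsf G$ is square, and its columns are indexed by $[MN]$, with $\mathcal U_k$ belonging to node $k$.

We first exhibit a channel with $|\det\mathsf G|=1$. Let column $t$ of $[H_1,\dots,H_N]$ be $e_{t\bmod N}$. After permuting rows and columns, $\mathsf G$ splits into one $M\times M$ block per residue modulo $N$. Fix a residue, let $t_i\in\mathcal R_i$ have that residue, and let $k_i$ be the node that owns $t_i$. The block has entries $c_{i'k_i}$, so it is tridiagonal with unit diagonal.

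If its entries $(i+1,i)$ and $(i,i+1)$ were both nonzero, then $\mathcal U_{k_i}$ and $\mathcal U_{k_{i+1}}$ would both contain $iN$ and $iN+1$. They would be the same interval, of length $M\le N$, containing both $t_i$ and $t_i+N$. This is impossible, so every block has determinant one.

Now return to Rayleigh fading. The determinant of $\mathsf G$ is linear in each of the $MN$ independent channel columns. For $h\sim\mathcal{CN}(0,I_N)$, a fixed vector $\beta$ and any index $a$,
$$\mathbb E\log|\beta^{\mathsf T}h|^2=\log\|\beta\|^2-\gamma\ge\log|\beta^{\mathsf T}e_a|^2-\gamma .$$
Replacing the columns one at a time by the unit vectors above gives $\mathbb E\log|\det\mathsf G|^2\ge-MN\gamma$. In particular, $\mathsf G$ is almost surely invertible. By Hadamard's and Jensen's inequalities,
$$\mathbb E\log\det(\mathsf G^{\mathsf H}\mathsf G+\mathsf D^{\mathsf H}\mathsf D)\le MN\log(3N).$$

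Let $x$ stack the signals of the nodes in $\mathcal S$. In each slot put $\tilde y=\mathsf Gx+\tilde z$ and $y'=\mathsf Dx+z'$, with fresh unit-variance noises. Each of the $M$ blocks of $\tilde y$ is a noisy superposition of a subset of $\mathcal S$, and the blocks are independent given the inputs. Hence $I(s_{\mathcal S};\tilde y)\le M\,I(\mathcal S)$. Moreover,
$$\begin{aligned}I(s_{\mathcal S};y'\mid\tilde y)&\le h(z'-\mathsf D\mathsf G^{-1}\tilde z)-h(z')\\&=T\,\mathbb E\log\frac{\det(\mathsf G^{\mathsf H}\mathsf G+\mathsf D^{\mathsf H}\mathsf D)}{|\det\mathsf G|^2}\le TMN\log(6N).\end{aligned}$$
Since $I(s_{\mathcal S};y')=\sum_{k\in\mathcal S}I(\{k\})$, this proves (9).

*Step 4: Conclusion.* Combining (6)–(9) gives
$$(1-o(1))\Big(\frac{Nm}M+L-m\Big)\Lambda\le NT\big[\log(1+P)+\log(12K^2MN)\big].$$
The factor $Nm/M+L-m$ equals $N/\rho$, and $\log(12K^2MN)\le\Gamma$. This completes Theorem 1.

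For almost every static $H$, the matrix $\mathsf G$ is invertible for each of the finitely many choices of $\mathcal S$. The same steps then hold with additive terms $O(T)$, whose constants depend on $H$ but not on $P$. Dividing by $T\log P$ completes Theorem 2. ∎

### D. Proof of Theorem 3

*(a) Achievability.* Spend $q^v$ slots on each use of the polynomial channel, and let node $k$ send $u_k(H(t))$ in slot $t$. The CP observes the output polynomial at $q^v$ independent, continuously distributed points. The interpolation determinant for $\mathcal P_{D+1}$ is a nonzero polynomial in those points, so it is almost surely nonzero. Proposition 1 then gives (1) with $n/T=\rho(D-3)^v/q^v$, which tends to $\rho$.

*(a) Converse.* Consider only the nodes of rank $m$, and keep $m$ independent columns of each $A_k$, together with the corresponding columns of $V_k$. Let $\nu_e(k)$ be the vector of all monomials of total degree at most $e$ in the $Lm$ entries of $A_k$. The length of $\nu_\tau(k)$ is at most $\bar h=(\tau+1)^{Lm}$.

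Repeatedly remove a set of nodes whose vectors $\nu_\tau(k)$ form a basis for the span of all remaining ones. Each set has at most $\bar h$ nodes, so at least $N\bar h$ sets are removed. Their spans are nested, with dimensions between $1$ and $\bar h$. Thus $N$ disjoint sets $\mathcal X_1,\dots,\mathcal X_N$ have the same span.

For each $e\le\tau$, these sets also have a common span of the vectors $\nu_e(k)$. Call its dimension $h_e$. Since $h_0=1$ and $h_\tau\le\bar h$, some $e<\tau$ satisfies
$$h_{e+1}\le\kappa h_e,\qquad\kappa=(\tau+1)^{Lm/\tau}.$$
Put $r=h_e$ and identify the common span of the $\nu_e(k)$ with $\mathbb C^r$. From each $\mathcal X_j$ select $r$ nodes whose vectors $\nu_e(k)$ form a basis. For a selected node $k\in\mathcal X_j$, put
$$c_k=(1,j,\dots,j^{M-1})^{\mathsf T}\otimes\nu_e(k)\in\mathbb C^{Mr}.$$

The matrix $[c_k\otimes H_k]_k$, taken over the $Nr$ selected nodes, is square. It is invertible when $H_k=[e_j,\dots,e_{j+M-1}]$ for $k\in\mathcal X_j$, with indices modulo $N$. Indeed, each receive coordinate then involves $M$ distinct values of $j$. Their Vandermonde vectors are independent, and each comes with a basis of $\mathbb C^r$. The $c_k$ depend only on $A$, so the matrix is almost surely invertible in every slot.

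Now take any scheme satisfying (1). Each $V_k$ is injective, so the map
$$(z_k)_k\longmapsto\sum_kc_k\otimes\mathbf H_kV_kz_k$$
is injective, and its image has dimension $Nrmn$. Apply $I_{Mr}\otimes U$ to this image. Since $U$ has rank $Ln$, the kernel of $I_{Mr}\otimes U$ has dimension $Mr(NT-Ln)$. By (1), the composite map has rank $n\cdot\operatorname{rank}[c_k\otimes A_k]_k$.

For each $i\in[m]$, the vector $\nu_e(k)\otimes A_ke_i$ is a fixed linear function of $\nu_{e+1}(k)$. Hence $\operatorname{rank}[c_k\otimes A_k]_k\le Mmh_{e+1}\le Mm\kappa r$. We obtain
$$Nrmn\le Mr(NT-Ln)+Mm\kappa rn .$$
This rearranges to $T/n\ge m/M+(L-m\kappa)/N$, as claimed.

*(b)* The lower bound is attained by aligned streams. For the upper bound we use the multiplicity Schwartz–Zippel lemma [17]. It states that the multiplicities of a nonzero polynomial of degree $\Delta_0$ in $u$ variables, summed over a grid of side $\sigma$, total at most $\Delta_0\sigma^{u-1}$.

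Take $u=NM+Lm$, so that $K\ge\sigma^u$. If $\mu\sigma>\Delta_0$, no nonzero polynomial of degree at most $\Delta_0$ vanishes to order $\mu$ at $K$ points that include such a grid. For fixed $(\Delta_0,\mu)$, this says that a matrix with entries polynomial in the points has full column rank. The same therefore holds for almost every choice of the $K$ points $(H_k,A_k)$, simultaneously for all such pairs $(\Delta_0,\mu)$.

Given a scheme (1), consider the matrix
$$\Phi(X,Y)=[\,U(I_T\otimes X),\ I_n\otimes Y\,],\qquad X\in\mathbb C^{N\times M},\quad Y\in\mathbb C^{L\times m}.$$
Let $r_1\le Ln$ be its maximal rank, and let $r_0\le MT$ be the maximal rank of its first block. By (1), $\Phi(H_k,A_k)$ has rank at most $r_0$. A nonzero $r_1\times r_1$ minor of $\Phi$ thus has degree $r_1$ and vanishes to order at least $r_1-r_0$ at every $(H_k,A_k)$. Therefore $r_1-r_0\le Ln/\sigma$.

Finally, fix $X$ at which the first block has rank $r_0$. Each choice of $Y$ adds at most $r_1-r_0$ dimensions to its column space, and $L$ suitable choices together span $\mathbb C^{Ln}$. Hence
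$$Ln\le r_0+L(r_1-r_0)\le MT+L^2n/\sigma,$$
which gives $Ln/T\le M/(1-L/\sigma)$. ∎
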